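# Regularized Discriminant Analysis from QDA to LDA: A Uniform Large Dimensional Study

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study regularized discriminant analysis (RDA) for a fixed number of Gaussian classes whose sample sizes are proportional to the dimension $p$. The existing deterministic equivalent of its error concerns two balanced classes with close covariances and a fixed pooling parameter $\lambda\ne1$, and comes with no rate. We give an equivalent that needs neither balance nor close covariances. It holds uniformly over both regularization parameters and all decision thresholds, including the transition to the linear classifier at $\lambda=1$. Its uniform error is of order $(1+M)/\sqrt p$, where $M\le\sqrt p$ is the largest distance between class means, and no deterministic approximation does better. The result also corrects a leading-order term in the earlier formula. As an application, we identify a regime in which the optimal classifier lies at distance of order $p^{-1/2}$ from the linear one.

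## I. Introduction

Discriminant analysis fits a Gaussian law to each class and assigns an observation to the most likely one. Its quadratic version (QDA) estimates one covariance per class, whereas its linear version (LDA) pools them. Friedman's RDA [2] interpolates between the two with a parameter $\lambda$ and shrinks towards the identity with a second parameter $\gamma$. The endpoints $\lambda=0$ and $\lambda=1$ are called R-QDA and R-LDA.

The endpoints have been studied extensively for two classes. Asymptotic errors for R-LDA were obtained in [3]–[6]. For a common covariance and bounded mean separation, [7] proves a high-probability rate $p^{-1/2+\varepsilon}$. R-QDA with close covariances was analyzed in [6], and in [8] for unbalanced samples. The closest work is that of Yang, Elkhalil, Kammoun, Al-Naffouri and Alouini [1], whose Theorem 2 treats the two-parameter family. It asserts convergence in probability for fixed $\gamma$ and $\lambda\neq1$. It assumes two classes of equal size, $\|\mu_0-\mu_1\|^2=O(\sqrt p)$, and a condition that makes the nuclear norm of $\Sigma_0-\Sigma_1$ at most of order $\sqrt p$.

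These analyses do not connect. For bounded means, the variance of the discriminant falls from order $p$ to order one as $\lambda\to1$, so an approximation with error $o(p)$ loses all information. We overcome this by controlling the derivatives of the approximation errors in the regularization weights and by proving a matching lower bound on the covariance of the scores. The contributions are as follows.

- We obtain a deterministic equivalent for $K$ classes, with an explicit rate, uniformly in $\lambda$, $\gamma$ and the thresholds.
- We show that the uniform rate is optimal in every model considered. A uniform deterministic equivalent exists if and only if $M=o(\sqrt p)$.
- We compute the error in the window $\gamma(1-\lambda)\asymp p^{-1/2}$ and give conditions under which the best classifier lies there.

Several tools are borrowed. The fixed-point system, the form of the two-resolvent equivalent and the Cauchy–Schwarz argument for its stability follow Benaych-Georges and Couillet [9], who treat one matrix at two spectral parameters. Differently weighted resolvents appear in [10] for a location model. The Gaussian calculus and the log-determinant functional follow [11], [12]. Contraction in a multiplicative metric is used in [13], and the normal approximation comes from [14].

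Section II sets up the problem and Section III gives the main results. Section IV applies them to tuning, and Section V concludes. Technical proofs are in the appendices.

## II. Problem Statement

### A. Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or spectral, Frobenius and nuclear norms. The determinant of $A$ is $|A|$, the all-ones vector is $\mathbf 1$, and $\Phi$ is the standard normal distribution function. Unless stated otherwise, positive constants $c,C$ depend only on $K$ and the number $\eta$ below, and $p$ exceeds such a constant.

The letter $Z$ denotes a random variable $Z\geq 1$ that depends on the training data but **not on the tuning parameters or thresholds**. It satisfies $\mathbb EZ^q\le C_q$ for every $q$ and all $p\ge p_0(q)$, where $C_q,p_0(q)$ depend only on $K,\eta,q$. Like $c$ and $C$, it may change from line to line.

### B. RDA Classifier for $K$ Classes

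Class $k\in\{0,\dots,K-1\}$ has law $\mathcal N(\mu_k,\Sigma_k)$ on $\mathbb R^p$. Its $n_k$ independent training samples have mean $\bar x_k$ and unbiased sample covariance $S_k$. Put $m_k=n_k-1$ and $n=\sum_k n_k$. For a weight vector $w$, let
$$H(w)=\Big(\rho I+\sum_kw_kS_k\Big)^{-1},\qquad \rho=1-\sum_kw_k .$$
RDA uses $H_j=H(w^j)$ for class $j$, where
$$w^j_k=\frac{\gamma n_k\big(\lambda+(1-\lambda)1_{j=k}\big)}{N_j},\qquad N_j=(1-\lambda)n_j+\lambda n. \tag{1}$$
For $K=2$ these are the weights $(\alpha_j,\beta_j)$ of [1]. Our results are unchanged if (1) is formed from the $m_k$ instead of the $n_k$.

An observation $x$ is assigned to the class minimizing
$$g_j(x)=\theta_j-\log|H_j|+(x-\bar x_j)^TH_j(x-\bar x_j). \tag{2}$$
The usual rule has $\theta_j=-2\log\pi_j$ for priors $\pi_j$. We allow any $\theta\in\mathbb R^K$.

Fix the class $i$ of the test point. Conditionally on the training data, its error is
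$$\epsilon_i(\lambda,\gamma,\theta)=1-\mathbb P\big[g_i(x)<g_j(x)\text{ for all }j\ne i\big].$$
Write $x=\mu_i+\Sigma_i^{1/2}\omega$ with $\omega\sim\mathcal N(0,I)$, and set $u_j=\mu_i-\bar x_j$ and $A_j=\Sigma_i^{1/2}H_j\Sigma_i^{1/2}$. Then
$$g_j(x)=\theta_j+b_j+\omega^TA_j\omega-\operatorname{tr}A_j+2u_j^TH_j\Sigma_i^{1/2}\omega. \tag{3}$$
The scores have conditional means $\theta_j+b_j$ and conditional covariance $V$, where
$$b_j=-\log|H_j|+\operatorname{tr}\Sigma_iH_j+u_j^TH_ju_j,\qquad V_{jl}=2\operatorname{tr}\Sigma_iH_j\Sigma_iH_l+4u_j^TH_j\Sigma_iH_lu_l .$$

## III. Main Results

### A. Technical Assumptions

Fix $K\ge2$ and $\eta\in(0,1/2)$.

**Assumption 1** (Data scaling). $\eta\le m_k/p\le1/\eta$ for all $k$.

**Assumption 2** (Covariance scaling). $\eta I\preceq\Sigma_k\preceq\eta^{-1}I$ for all $k$.

**Assumption 3** (Parameter range). $(\lambda,\gamma)\in[0,1]\times[0,\gamma_*]$ with $\gamma_*\in[\eta,1]$. Either $\gamma_*\le1-\eta$, or $p\le(1-\eta)\min_km_k$.

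The second alternative admits the whole closed square, including unregularized LDA and QDA. The covariances need not be close or commute. The lower bound in Assumption 2, which [1] does not impose, is relaxed in Special case 2. We set
$$M=\max_{j,k}\|\mu_j-\mu_k\|,\qquad \nu_j=\mu_i-\mu_j,\qquad\tau=\gamma(1-\lambda),\qquad\sigma=1+\tau\sqrt p .$$

### B. Central Limit Theorem

**Lemma 1.** Let $F_j=\omega^TB_j\omega-\operatorname{tr}B_j+2y_j^T\omega$, $1\le j\le d$, with $B_j$ symmetric. If $F$ has covariance $\Omega\succeq s^2I$, then for every convex Borel set $E$,
$$\big|\mathbb P[F\in E]-\mathbb P[\mathcal N(0,\Omega)\in E]\big|\le C_d\max_j\|B_j\|/s.$$

*Proof.* Replacing $F$ by $\Omega^{-1/2}F$ multiplies $\max_j\|B_j\|$ by at most $\sqrt d/s$. We may thus assume $\Omega=I$, so that $\|B_j\|_F,\|y_j\|\le1$. We have $F_j=\omega^Tv_j-\operatorname{div}v_j$ with $v_j=B_j\omega+2y_j$. For such vectors, [14, Theorem 1.2] bounds the left side by
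$$804\,d^{41/24}\Big(\sum_{j,l}\mathbb E(\nabla F_j^Tv_l-1_{j=l})^2\Big)^{1/2}.$$
The variable $\nabla F_j^Tv_l$ has mean $1_{j=l}$. Its variance is at most $8\|B_jB_l\|_F^2+\|4B_jy_l+2B_ly_j\|^2\le C\max_j\|B_j\|^2$. ∎

### C. Deterministic Equivalent

Let $W=\{w\ge0:\sum_kw_k\le\gamma_*\}$. For $w\in W$ and $x\in[0,\infty)^K$, put
$$Q[x]=\Big(\rho I+\sum_k\frac{w_k}{1+w_kx_k}\Sigma_k\Big)^{-1}.$$
Let $\delta=\delta(w)$ be the unique positive solution (Appendix A) of
$$\delta_k=\frac1{m_k}\operatorname{tr}\Sigma_kQ[\delta],\qquad 0\le k<K. \tag{4}$$
Set $Q=Q[\delta]$ and $\tilde\delta_k=w_k/(1+w_k\delta_k)$. A prime denotes evaluation at a second point $w'$. Define
$$\begin{gathered}T_{kl}=\frac1{m_k}\operatorname{tr}\Sigma_kQ\Sigma_lQ',\qquad D=\operatorname{diag}(\tilde\delta_k\tilde\delta_k'),\qquad\Psi=(I-TD)^{-1}T,\\ R_i(w,w')=Q\Big(\Sigma_i+\sum_kD_{kk}\Psi_{ki}\Sigma_k\Big)Q'.\end{gathered} \tag{5}$$
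Note that $\operatorname{tr}\Sigma_lR_i=m_l\Psi_{li}$. Let $L(w)=\mathcal L(w,\delta(w))$, where
$$\mathcal L(w,x)=-\log|Q[x]|+\sum_km_k\Big(\log(1+w_kx_k)-\frac{w_kx_k}{1+w_kx_k}\Big). \tag{6}$$
With $Q_j=Q(w^j)$ and $R^{jl}=R_i(w^j,w^l)$, put
$$\begin{aligned}\bar b_j&=L(w^j)+\operatorname{tr}\Sigma_iQ_j+\nu_j^TQ_j\nu_j+n_j^{-1}\operatorname{tr}\Sigma_jQ_j,\\ \bar V_{jl}&=2\operatorname{tr}\Sigma_iR^{jl}+4\nu_j^TR^{jl}\nu_l+4\cdot1_{j=l}\,n_j^{-1}\operatorname{tr}\Sigma_jR^{jj}.\end{aligned}$$
The matrix $\bar V$ is positive definite (Appendix B). For $Y\sim\mathcal N(\bar b+\theta,\bar V)$, define
$$\bar\epsilon_i(\lambda,\gamma,\theta)=1-\mathbb P[Y_i<Y_j\text{ for all }j\ne i]. \tag{7}$$

**Proposition 1.** Under Assumptions 1–3, for all $\lambda,\gamma,j$ we have $\|H_j-H_i\|\le Z\tau$ and
$$|(b_j-b_i)-(\bar b_j-\bar b_i)|\le Z(\sigma+\|\nu_j\|^2)/\sqrt p. \tag{8}$$
If $M\le\sqrt p$, then for all unit vectors $a\perp\mathbf 1$, with $\nu_a=\sum_ja_j\nu_j$,
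$$|a^T(V-\bar V)a|\le Z(\sigma^2+\|\nu_a\|^2)/\sqrt p, \tag{9}$$
$$a^T\bar Va\ge c(\sigma^2+\|\nu_a\|^2). \tag{10}$$

The proof is in Appendices A and B. Combining it with Lemma 1 gives the main result.

**Theorem 1.** Under Assumptions 1–3, simultaneously for all $i$, all $(\lambda,\gamma)$ and all $\theta\in\mathbb R^K$,
$$|\epsilon_i-\bar\epsilon_i|\le\frac Z{\sqrt p}\Big(1+\frac{M^2}{\sigma+M}\Big)\le Z\,\frac{1+M}{\sqrt p}. \tag{11}$$

*Proof.* If $M>\sqrt p$, then $\sigma\le2M$ and the claim is trivial with $Z=3$. Assume $M\le\sqrt p$.

Let $\Omega$ and $\bar\Omega$ be the covariances of $(g_j-g_i)_{j\ne i}$ and $(Y_j-Y_i)_{j\ne i}$. By (9) and (10),
$$\|\bar\Omega^{-1/2}\Omega\bar\Omega^{-1/2}-I\|\le Z/\sqrt p .$$
If $Z/\sqrt p>1/2$, the claim holds with $2Z$ in place of $Z$. Otherwise $\Omega\succeq c\sigma^2I$, and we make three replacements.

First, replace the score differences by a Gaussian vector with the same mean and covariance. By (3) and Lemma 1, this changes the error by at most $CZ\tau/\sigma\le CZ/\sqrt p$.

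Second, replace $\Omega$ by $\bar\Omega$. The Kullback–Leibler divergence between the two Gaussian laws is at most $CZ^2/p$, so Pinsker's inequality bounds the change by $CZ/\sqrt p$.

Third, replace $b$ by $\bar b$. Shifting one coordinate by $t$ changes a Gaussian orthant probability by at most $|t|$ divided by the standard deviation of that coordinate. By (8) and (10), the total change is at most
$$\frac{CZ}{\sqrt p}\sum_{j\ne i}\frac{\sigma+\|\nu_j\|^2}{\sigma+\|\nu_j\|}\le\frac{CZ}{\sqrt p}\Big(1+\frac{M^2}{\sigma+M}\Big).\qquad∎$$

By Borel–Cantelli, the convergence is uniform and almost sure when $M=O(p^{1/2-\varepsilon})$ for some $\varepsilon>0$. Uniformity also justifies tuning by the equivalent: a minimizer of $\sum_i\pi_i\bar\epsilon_i$ has conditional error within $2Z(1+M)/\sqrt p$ of the best attainable by RDA on the given training set.

The uniform rate cannot be improved by any other formula.

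**Theorem 2.** For every model satisfying Assumptions 1–3, every class $i$ and every deterministic function $f$,
$$\mathbb P\Big[\sup_{\lambda,\gamma,\theta}|\epsilon_i-f(\lambda,\gamma,\theta)|\ge c\min\Big\{1,\frac{1+M}{\sqrt p}\Big\}\Big]\ge c .$$
Hence a uniformly consistent deterministic equivalent exists if and only if $M=o(\sqrt p)$.

The proof is in Appendix C. The statement concerns the supremum; we do not claim optimality at each individual parameter value.

**Special cases:**

1) *Two classes.* With $j=1-i$ and $s_i^2=\bar V_{00}+\bar V_{11}-2\bar V_{01}$,
$$\bar\epsilon_i=\Phi\big((\bar b_i+\theta_i-\bar b_j-\theta_j)/s_i\big).$$
If $M^2=O(\sqrt p)$, as in [1], the rate is $p^{-1/2}$ for fixed $\lambda<1$ and $\gamma>0$, and $p^{-1/4}$ uniformly. If $M=O(1)$, it is $p^{-1/2}$ uniformly.

2) *Singular covariances.* Let $K=2$ and $\gamma_*\le1-\eta$. If $\Sigma_k\succeq\eta I$ is weakened to $\operatorname{tr}\Sigma_k\ge\eta p$, we still have $|\epsilon_i-\bar\epsilon_i|\le Z(1+M^2/\sigma)/\sqrt p$ for all parameters simultaneously. Both $p^{-1/2}$ rates in Special case 1 therefore persist.

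3) *The formula of [1].* Let $K=2$, $n_0=n_1$, $M^2=O(\sqrt p)$ and $\Delta=\Sigma_0-\Sigma_1$ with $\|\Delta\|_*=O(\sqrt p)$. Fix $\lambda,\gamma\in(0,1)$. For each $H_j$, [1] uses one scalar in place of the two coordinates of (4). The resulting matrices $Q_j^\circ$ satisfy
$$\operatorname{tr}\Sigma_i(Q_1^\circ-Q_0^\circ)=\operatorname{tr}\Sigma_i(Q_1-Q_0)-\sum_{j=0}^1\zeta_j\operatorname{tr}\Delta Q_j+O(1), \tag{12}$$
where $\zeta_j=T_{00}\tilde\delta_{1-j}^2/(1-T_{00}\operatorname{tr}D)\asymp1$ is evaluated at $w=w'=w^j$. The other terms in the centering of [1] agree with ours up to $O(1)$.

Suppose $\Delta$ is semidefinite with $|\operatorname{tr}\Delta|\asymp\sqrt p$, as in the experiment of [1]. The discrepancy then has order $\sqrt p$, which is the order of $s_i$. The coupled system (4) is thus needed at leading order even in that setting.

Special cases 2 and 3 are proved in Appendix D.

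## IV. Application to Tuning

Let $K=2$, $m_0=m_1=m$, $\mu=\mu_0-\mu_1$ and $\|\Delta\|_*\le\sqrt p/\eta$. We measure performance by the conditional equal error rate $e(\lambda,\gamma)=\inf_\theta\max(\epsilon_0,\epsilon_1)$. Equalizing the two errors in Special case 1 gives, uniformly,
$$|e-\Phi(-\mathsf S)|\le Z\frac{1+M}{\sqrt p},\qquad\mathsf S(\lambda,\gamma)=\frac{\operatorname{tr}\Delta(Q_1-Q_0)+\mu^T(Q_0+Q_1)\mu}{s_0+s_1}. \tag{13}$$
Evaluate $Q,\delta,\Psi,R_i$ at the pooled point $w=w'=(\gamma/2,\gamma/2)$, and define
$$A=\mu^TQ\mu,\qquad B=\frac{\operatorname{tr}\Delta Q\Delta Q}{2\sqrt m},\qquad\psi=\Psi_{00},\qquad r_i=\mu^TR_i\mu+2\psi,$$
$$\kappa=(1+\gamma\delta_0/2)^{-2},\qquad h=\frac{\kappa\tau\sqrt m}{1+\lambda}.$$

**Theorem 3.** Under Assumptions 1–3 and the conditions above, the following hold.

(a) Uniformly for bounded $M$ and bounded $\tau\sqrt p$,
$$\mathsf S=\frac{A+hB}{\sqrt{r_0+h^2\psi^2}+\sqrt{r_1+h^2\psi^2}}+O(p^{-1/2}). \tag{14}$$

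(b) Suppose also that $\|\Delta\|_F^2\ge\eta\sqrt p$. There is $M_0=M_0(\eta)$ such that every $M_1\ge M_0$ admits constants $c_1,c_2,c_3>0$ with the following property. If $M_0\le M\le M_1$, then with probability tending to one,
$$e(\lambda,\gamma)\ge\inf e+c_3\quad\text{whenever}\quad\gamma(1-\lambda)\sqrt p\notin[c_1,c_2].$$

In case (b), the best classifier beats both optimally tuned R-LDA and every fixed pair $\lambda<1$, $\gamma>0$ by a constant margin. If $r_0=r_1=r$ and $A>0$, the fraction in (14) is largest at $h=Br/(A\psi^2)$, where it equals $\frac12(A^2/r+B^2/\psi^2)^{1/2}$. R-LDA obtains only the first term under the root.

*Proof.* (a) We use the bounds on derivatives from Appendix A. Since $\|\Delta\|_*\le C\sqrt p$, everywhere on $W\times W$ we have
$$\delta_0-\delta_1=O(p^{-1/2}),\qquad T=\phi\mathbf 1\mathbf 1^T+O(p^{-1/2}),\qquad\phi:=T_{00}. \tag{15}$$
Let $w(s)=(\gamma/2+s,\gamma/2-s)$. Then $w^0=w(s)$ and $w^1=w(-s)$ for $2s=\tau/(1+\lambda)$, so $h=2s\kappa\sqrt m$. Denote derivatives at $s=0$ by dots.

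Differentiating (4) gives $(I-TD)\dot\delta=-\kappa T(1,-1)^T+O(p^{-1/2})=O(p^{-1/2})$. Hence $\tilde\delta_k$ has derivative $(-1)^k\kappa+O(p^{-1/2})$, and $\dot Q=-\kappa Q\Delta Q+O(p^{-1/2})$ in spectral norm. By Taylor expansion, the numerator in (13) is $2(A+hB)+O(p^{-1/2})$.

The last two terms of $\bar V$ contribute $4r_i+O(p^{-1/2})$ to $s_i^2$. The first contributes
$$2m(2s)^2\,\partial_s\partial_{s'}\Psi_{ii}(w(s),w(s'))\big|_{s=s'=0}+O(ps^3).$$
Since $\|\dot Q\|_*\le C\sqrt p$, the derivatives $\partial_sT$, $\partial_{s'}T$ and $\partial_s\partial_{s'}T$ at zero are $O(p^{-1/2})$. Up to that error, we may compute the mixed derivative with $T$ frozen at $\phi\mathbf 1\mathbf 1^T$. Every entry of $\Psi$ then equals $\phi/(1-\phi\operatorname{tr}D)$.

The first derivatives of $\operatorname{tr}D$ are $O(p^{-1/2})$, and its mixed derivative is $2\kappa^2+O(p^{-1/2})$. The mixed derivative of $\Psi_{ii}$ is therefore $2\kappa^2\psi^2+O(p^{-1/2})$. Thus $s_i^2=4(r_i+h^2\psi^2)+O(p^{-1/2})$, which proves (14).

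(b) We have $\|Q_1-Q_0\|\le C\tau$ and $s_i\ge c\sigma$, so $\mathsf S\le C_0(1+M^2/\sigma)$ with $C_0=C_0(\eta)$. At $\lambda=1$ we have $\mathsf S\ge cM^2/(1+M)$, which exceeds $C_0+2$ once $M\ge M_0(\eta)$. With $c_2=C_0M_1^2$, it follows that $\mathsf S\le\sup\mathsf S-1$ when $\tau\sqrt p>c_2$.

Constants may now depend on $M_1$. Let $f_\gamma(h)$ be the fraction in (14). Since $c\le B\le C$, we have $f_\gamma'(0)\ge c$ and $|f_\gamma''|\le C$ on $[0,1]$. So $f_\gamma(h_0)\ge f_\gamma(0)+c$ for a small constant $h_0$.

The value $h_0$ is attained by some $\lambda$ whenever $\gamma\ge p^{-1/4}$. Raising a smaller $\gamma$ to $p^{-1/4}$ changes $f_\gamma$ by $o(1)$. Hence, for small $c_1$, we have $\mathsf S\le\sup\mathsf S-c$ when $\tau\sqrt p<c_1$. Since $0\le\sup\mathsf S\le C$, (13) turns both gaps into a constant gap in $e$. ∎

## V. Conclusion

A single deterministic formula describes multi-class RDA from the quadratic to the linear classifier, at the optimal uniform rate. It resolves a window of width $p^{-1/2}$ near R-LDA which fixed-parameter limits miss and which can contain the best classifier. The analysis relies on Gaussian data, a fixed number of classes and sample sizes proportional to the dimension.

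## Appendix A. Resolvent Estimates

**Smooth bounds.** For a smooth, possibly random, scalar or matrix function $f$ on $W\times W$, write $f=\mathcal O_s(t)$ if
$$\sup_{w,w'}\big(\mathbb E\|\partial^\alpha f\|^q\big)^{1/q}\le C_{\alpha,q}\,t$$
for every multi-index $\alpha$, every $q$ and all $p\ge p_0(\alpha,q)$. These bounds add, multiply and pass to expectations. For scalar $f$, the Sobolev embedding $W^{1,q}\subset L^\infty$ for $q>2K$ shows that $f$ and its derivatives of order at most two are bounded by $Zt$ on all of $W\times W$.

**The fixed point.** Let $F_k(x)=m_k^{-1}\operatorname{tr}\Sigma_kQ[x]$. Since $\rho+\sum_k w_k=1$, we have $cI\preceq Q[x]\preceq C(1+\|x\|_\infty)I$, and so $F_k\ge c$. If $\rho>0$, then $F$ is bounded and Brouwer's theorem gives a fixed point.

Every fixed point is bounded by $C$. This is clear if $\rho\ge\eta$. Otherwise $p\le(1-\eta)m_k$, and the identity $p=\rho\operatorname{tr}Q+\sum_km_k\tilde\delta_k\delta_k$ gives $\tilde\delta_k\delta_k\le1-\eta$. Then $\tilde\delta_k=w_k(1-\tilde\delta_k\delta_k)\ge\eta w_k$, so $Q\preceq\eta^{-2}I$. Existence at $\rho=0$ follows by taking a limit.

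The Jacobian $J(x)$ of $F$ has the nonnegative entries
$$J_{kl}(x)=\frac{w_l^2}{(1+w_lx_l)^2}\,\frac1{m_k}\operatorname{tr}\Sigma_kQ[x]\Sigma_lQ[x].$$
On a box $(0,C]^K$ we have $w_lx_l/(1+w_lx_l)\le\vartheta:=C/(1+C)$. Together with $\sum_lw_l(1+w_lx_l)^{-1}\Sigma_l\preceq Q[x]^{-1}$, this gives
$$J(x)x\le\vartheta F(x)\quad\text{entrywise}. \tag{16}$$
Thus $F$ is $\vartheta$-Lipschitz on the box for the metric $\max_k|\log(x_k/x_k')|$, which proves uniqueness.

Put $E_{kl}(w)=m_k^{-1/2}\Sigma_k^{1/2}Q\Sigma_l^{1/2}$, so that $T_{kl}=\langle E_{kl}(w),E_{kl}(w')\rangle_F$. At $w=w'$ we have $TD=J(\delta)$. Cauchy–Schwarz and (16) therefore give
$$\sum_l|T_{kl}|D_{ll}\sqrt{\delta_l\delta_l'}\le\vartheta\sqrt{\delta_k\delta_k'}. \tag{17}$$
So $(I-TD)^{-1}=\sum_{r\ge0}(TD)^r$ converges and is uniformly bounded. Repeated implicit differentiation of (4) now shows that $\delta,Q,T,\Psi$ and $R_i$ are $\mathcal O_s(1)$.

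**Concentration.** Write $S_k=m_k^{-1}\Sigma_k^{1/2}G_kG_k^T\Sigma_k^{1/2}$, where the $G_k$ are independent $p\times m_k$ standard Gaussian matrices, independent of the sample means. The variable $\Lambda=1+\sum_k\|S_k\|+\sup_W\|H\|$ has the moment bounds required of $Z$.

For $\|S_k\|$ this is standard. If $\gamma_*\le1-\eta$, then $\|H\|\le1/\eta$. Otherwise we use $\|H\|\le\max(1,\max_k\|S_k^{-1}\|)$ and the following bound [15, Proposition 10.4]: for a $p\times m$ standard Gaussian matrix with $m\ge p+4$,
$$\mathbb P\big[\|G^\dagger\|\ge t\,\mathrm e\sqrt m/(m-p+1)\big]\le t^{-(m-p)},\qquad t\ge1 .$$
At $\rho=0$, the Gaussian calculus below is justified by adding $\varepsilon I$ to $H^{-1}$ and letting $\varepsilon\downarrow0$, with domination by powers of $\Lambda$.

Let $X$ be a product of a fixed number of factors $H,H',S_k,\Sigma_k$, and let $P$ be a deterministic matrix. We have $\|dS_k\|_F\le C\Lambda\|dG_k\|_F/\sqrt p$ and $dH=-H(\sum_k w_k\,dS_k)H$. The gradient of $\operatorname{tr}PX$ in the Gaussian entries therefore has norm at most $C\Lambda^r\|P\|_F/\sqrt p$ for some fixed $r$. Derivatives of $X$ in $w,w'$ are sums of products of the same kind. The Gaussian Poincaré inequality $\|f-\mathbb Ef\|_{L^q}\le C_q\|\nabla f\|_{L^q}$ gives
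$$\operatorname{tr}P(X-\mathbb EX)=\mathcal O_s(\|P\|_F/\sqrt p). \tag{18}$$

**One resolvent.** Let $t_k=m_k^{-1}\operatorname{tr}\Sigma_kH$ and $d_k=\mathbb Et_k$. Gaussian integration by parts gives
$$\mathbb ES_kH=\Sigma_k\mathbb EH-w_k\mathbb E[t_kS_kH]-\frac{w_k}{m_k}\mathbb E[S_kH\Sigma_kH].$$
By (18), $t_k-d_k=\mathcal O_s(1/p)$. Hence $(1+w_kd_k)\mathbb ES_kH=\Sigma_k\mathbb EH+\mathcal O_s(1/p)$. Substituting into $I=\rho\,\mathbb EH+\sum_k w_k\mathbb ES_kH$ yields
$$\mathbb EH=Q[d]+\mathcal O_s(1/p),\qquad d=F(d)+\mathcal O_s(1/p).$$
As $c\le d_k\le C$, the contraction property gives $\|d-\delta\|\le C/p$.

To control derivatives, let $\bar J$ be the average of $J$ over the segment from $\delta$ to $d$. Then $(I-\bar J)(d-\delta)=\mathcal O_s(1/p)$. The matrix $\bar J$ is $\mathcal O_s(1)$ and lies within $C/p$ of $J(\delta)$, so $(I-\bar J)^{-1}=\mathcal O_s(1)$. It follows that $d-\delta=\mathcal O_s(1/p)$, and
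$$\mathbb EH=Q+\mathcal O_s(1/p),\qquad\mathbb ES_kH=\frac{\Sigma_kQ}{1+w_k\delta_k}+\mathcal O_s(1/p). \tag{19}$$

**Two resolvents.** Let $X=H\Sigma_iH'$, $U=\mathbb EX$ and $\xi_k=m_k^{-1}\operatorname{tr}\Sigma_kU$. Integration by parts gives
$$\begin{aligned}\mathbb ES_kX={}&\Sigma_kU-w_k\mathbb E[t_kS_kX]-\frac{w_k'}{m_k}\mathbb E[(\operatorname{tr}\Sigma_kX)S_kH']\\&-\frac1{m_k}\mathbb E[w_kS_kH\Sigma_kX+w_k'S_kX^T\Sigma_kH'].\end{aligned}$$
By (18) and (19),
$$(1+w_k\delta_k)\mathbb ES_kX=\Sigma_kU-\tilde\delta_k'\xi_k\Sigma_kQ'+\mathcal O_s(1/p).$$
Substituting into $\rho U+\sum_k w_k\mathbb ES_kX=\Sigma_i\mathbb EH'$ gives
$$U=Q\Big(\Sigma_i+\sum_kD_{kk}\xi_k\Sigma_k\Big)Q'+\mathcal O_s(1/p).$$
Taking traces, $\xi_l=T_{li}+(TD\xi)_l+\mathcal O_s(1/p)$. By (17), $\xi_l=\Psi_{li}+\mathcal O_s(1/p)$, so $U=R_i+\mathcal O_s(1/p)$. Using (18) and $\|P\|_*\le\sqrt p\|P\|_F$, we conclude that
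$$\operatorname{tr}P(H-Q)\ \text{ and }\ \operatorname{tr}P(H\Sigma_iH'-R_i)\quad\text{are }\ \mathcal O_s(\|P\|_F/\sqrt p). \tag{20}$$

**The determinant.** Direct differentiation gives
$$\partial_{x_k}\mathcal L=m_kw_k^2(1+w_kx_k)^{-2}(x_k-F_k(x)),$$
which vanishes at $x=\delta$. Therefore $\partial_{w_k}L=m_k\delta_k/(1+w_k\delta_k)-\operatorname{tr}Q$. By (18) and (19), this differs by $\mathcal O_s(1)$ from $-\partial_{w_k}\log|H|=\operatorname{tr}(S_k-I)H$. Both $L$ and $\log|H|$ vanish at $w=0$, so integration along a segment gives
$$-\log|H|-L=\mathcal O_s(1). \tag{21}$$

## Appendix B. Proof of Proposition 1

By (1), $\|w^j-w^i\|\le C\tau$. Hence $\|H_j-H_i\|\le C\Lambda^3\tau$ and $\|Q_j-Q_i\|\le C\tau$.

Write $u_j=\nu_j-z_j$, where the $z_j\sim\mathcal N(0,\Sigma_j/n_j)$ are independent of each other and of the $S_k$. Let $X$ be $H$ or $H\Sigma_iH'$, and let $\bar X$ be $Q$ or $R_i$ respectively. For deterministic unit vectors $v,v'$, the quantities
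$$v^T(X-\bar X)v',\qquad v^TXz_l,\qquad z_j^TXz_l-1_{j=l}\,n_j^{-1}\operatorname{tr}\Sigma_j\bar X \tag{22}$$
are $\mathcal O_s(p^{-1/2})$. This follows from (20) and the conditional moments of Gaussian linear and quadratic forms. We apply it to an orthonormal basis of the span of the $\nu_j$, which has dimension less than $K$. One $Z$ then controls (22), with two derivatives, for all unit vectors in that span and all $w,w'$.

**Proof of (8).** By (20) and (21), the error in $-\log|H|+\operatorname{tr}\Sigma_iH$ is $\mathcal O_s(1)$. Its values at $w^j$ and $w^i$ therefore differ by at most $Z\tau\le Z\sigma/\sqrt p$. By (22), the remaining terms have error at most $Z(1+\|\nu_j\|)^2/\sqrt p$.

**Proof of (9).** For a function $f(w,w')$, write $f_{jl}=f(w^j,w^l)$ and decompose
$$f_{jl}=f_{ii}+(f_{ji}-f_{ii})+(f_{il}-f_{ii})+(f_{jl}-f_{ji}-f_{il}+f_{ii}).$$
The two first differences gain a factor $C\tau$, and the last gains $C\tau^2$.

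Take $f=\operatorname{tr}\Sigma_i(H\Sigma_iH'-R_i)=\mathcal O_s(1)$. Since $a\perp\mathbf 1$, only the last difference survives in $\sum_{j,l} a_ja_lf_{jl}$, and it contributes at most $Z\tau^2$.

Next take for $f$ the compression of $H\Sigma_iH'-R_i$ to the span of the $\nu_j$. By (22),
$$\Big|\sum_{j,l}a_ja_l\nu_j^Tf_{jl}\nu_l\Big|\le Z(\|\nu_a\|+\tau M)^2/\sqrt p .$$
Expanding in the first argument only bounds the terms containing one $z_l$ by $Z(\|\nu_a\|+\tau M)/\sqrt p$. The terms containing two have error at most $Z/\sqrt p$. Since $\tau M\le\sigma$ and $\tau^2\le\sigma^2/p$, (9) follows.

**Proof of (10).** Each $T_{kl}$ and each $D_{kk}$ is a positive semidefinite kernel in $(w,w')$. By the Schur product theorem, so is every monomial in every entry of $\Psi=\sum_{r\geq 0}(TD)^rT$. Consequently each of the three terms of $\bar V$ is positive semidefinite.

The third term is at least $cI$, because $R^{jj}\succeq Q_j\Sigma_iQ_j$. The second contributes at least $c\|\sum_ja_jQ_j\nu_j\|^2$ to $a^T\bar Va$, and $\|\sum_ja_jQ_j\nu_j\|\ge c\|\nu_a\|-C\tau M$. As $M\le\sqrt p$, it remains to prove
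$$\Gamma:=\sum_{j,l}a_ja_l\Psi_{ii}(w^j,w^l)\ge c\tau^2. \tag{23}$$

Fix $k$ and $1\le r\le K$. The monomial $T_{ik}D_{kk}(T_{kk}D_{kk})^{r-1}T_{ki}$ of $\Psi_{ii}$ is the Gram kernel of
$$\Xi(w)=\tilde\delta_k^{\,r}\,E_{ik}\otimes E_{kk}^{\otimes(r-1)}\otimes E_{ki}.$$
Discarding the other monomials gives $\|\sum_ja_j\Xi(w^j)\|_F\le\sqrt\Gamma$.

Let $q(w)=p^{-1}\operatorname{tr}Q\ge c$. We have
$$\langle E_{kl},\sqrt{m_k}\,\Sigma_k^{-1/2}\Sigma_l^{-1/2}/p\rangle_F=q,\qquad\langle E_{kk},I/\sqrt{m_k}\rangle_F=\delta_k,$$
and both test matrices have bounded Frobenius norm. Put $v_j=(\tilde\delta_k\delta_k)(w^j)\in[0,\vartheta]$. Pairing $\Xi$ with the tensor product of the corresponding test matrices yields
$$\Big|\sum_ja_jq(w^j)^2\,\tilde\delta_k(w^j)\,v_j^{r-1}\Big|\le C\sqrt\Gamma,\qquad1\le r\le K. \tag{24}$$

The polynomial
$$\Pi(v)=\frac1{1-v}\Big(1-\prod_j\frac{v-v_j}{1-v_j}\Big)$$
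has degree $K-1$ and bounded coefficients, and $\Pi(v_j)=1/(1-v_j)$. Since $w^j_k=\tilde\delta_k(w^j)/(1-v_j)$, combining (24) with the coefficients of $\Pi$ gives
$$\Big|\sum_ja_jq(w^j)^2w^j_k\Big|\le C\sqrt\Gamma\quad\text{for every }k .$$

Set $y_j=a_jq(w^j)^2p/N_j$, so that $\|y\|\ge c$. By (1), the last sum equals
$$\frac{\gamma n_k}p\big[(\lambda\mathbf 1\mathbf 1^T+(1-\lambda)I)y\big]_k .$$
The matrix here dominates $(1-\lambda)I$. Hence $\tau\|y\|\le C\sqrt\Gamma$, which is (23). ∎

## Appendix C. Proof of Theorem 2

Choose $j\ne i$ such that $\nu=\nu_j$ has norm at least $M/2$. Take $\lambda=1$ and $\gamma=\gamma_*$. All classes then share one matrix $H=H(w)$, with every $w_k\ge c$. Letting $\theta_l\to+\infty$ for $l\notin\{i,j\}$, the error tends to
$$\Phi\big(-(\beta+\theta_j-\theta_i)/s\big),\qquad\beta=u_j^THu_j-z_i^THz_i,\quad s=2\|\Sigma_i^{1/2}H(u_j-u_i)\|.$$
Here $s>0$ almost surely and $\mathbb Es^2\le C(1+M)^2$. Put $t=(1+M^2)/\sqrt p$. By (8), $\|\beta-\mathbb E\beta\|_{L^4}\le Ct$. We show that the standard deviation $\operatorname{sd}\beta$ is at least $ct$.

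Conditionally on everything except $z_i$, the variance of $\beta$ is $2n_i^{-2}\operatorname{tr}\Sigma_iH\Sigma_iH\ge c/(p\Lambda^2)$. Hence $\operatorname{sd}\beta\ge c/\sqrt p$.

If $\nu\ne0$, let $v$ be the unit vector along $\Sigma_0^{1/2}Q\nu$. The variable $\chi=\|G_0^Tv\|^2$ has variance $2m_0$. Integration by parts, (18) and (19) give
$$\begin{aligned}\operatorname{Cov}(\nu^TH\nu,\chi)&=-2w_0\,\mathbb E\big[(\nu^TH\Sigma_0^{1/2}v)(v^T\Sigma_0^{-1/2}S_0H\nu)\big]\\&=-2\tilde\delta_0\|\Sigma_0^{1/2}Q\nu\|^2+O(M^2/p).\end{aligned}$$
By Cauchy–Schwarz, $\operatorname{sd}(\nu^TH\nu)\ge cM^2/\sqrt p$. The conditional mean of $\beta$ given the $S_k$ is $\nu^TH\nu+\operatorname{tr}(\Sigma_j/n_j-\Sigma_i/n_i)H$. Its second term has standard deviation $O(1/p)$ by (18). Thus $\operatorname{sd}\beta\ge cM^2/\sqrt p-C/p$, and together with the first bound this gives $\operatorname{sd}\beta\ge ct$.

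Let $\beta^*,s^*,\epsilon_i^*$ come from an independent training set. By the Paley–Zygmund and Markov inequalities, the events $|\beta-\beta^*|\ge ct$ and $s^*\le C(1+M)$ occur together with probability at least $c$. Choosing $\theta_j-\theta_i=-\beta$ then gives
$$\sup_\theta|\epsilon_i-\epsilon_i^*|\ge\Big|\Phi\Big(\frac{\beta-\beta^*}{s^*}\Big)-\frac12\Big|\ge c\min\Big\{1,\frac{1+M}{\sqrt p}\Big\}.$$
On this event, one of $\epsilon_i,\epsilon_i^*$ is at least half that far from $f$. The two have the same law, which proves the bound. The final assertion follows from this bound and Theorem 1. ∎

## Appendix D. Proofs of the Special Cases

**Special case 2.** When $\rho\ge\eta$, Appendix A needs the lower bound on $\Sigma_k$ only to get $F_k\ge c$, which the trace condition provides. Estimate (8) is unchanged, and the proof of (9) gives the bound $Z(\sigma^2+M^2)/\sqrt p$ for every $M$. The proof of Theorem 1 therefore yields the claim once we show $a^T\bar Va\ge c\sigma^2$ for $a=(1,-1)/\sqrt2$.

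The $(i,i)$ entry of the third term of $\bar V$ is at least $4n_i^{-1}\operatorname{tr}\Sigma_iQ_i\Sigma_iQ_i\ge c$. For (23), keep the monomials $T_{ii}$ and $T_{ii}D_{ii}T_{ii}$, and test each factor against $I/\sqrt{m_i}$. This shows that $\delta_i$ and $y=\tilde\delta_i\delta_i^2$ each change by at most $C\sqrt\Gamma$ between $w^0$ and $w^1$. The same then holds for $w_i=y/(\delta_i^2-y\delta_i)$, whose denominator is at least $c$. Finally,
$$|w^0_i-w^1_i|=\frac{\gamma n_0n_1(1-\lambda^2)}{N_0N_1}\ge c\tau .$$

**Special case 3.** Constants here may depend on $\lambda$ and $\gamma$. At $w=w^j$, the matrix in [1] is $Q_j^\circ=Q[x]$, where both coordinates of $x$ equal $n_j^{-1}\operatorname{tr}\Sigma_jQ[x]$.

Up to $O(1/p)$, the residual $x-F(x)$ has coordinate $j$ equal to zero and coordinate $1-j$ equal to $(-1)^jm_0^{-1}\operatorname{tr}\Delta Q_j^\circ=O(p^{-1/2})$. Contraction gives $x-\delta=O(p^{-1/2})$, so $Q_j^\circ$ may be replaced by $Q_j$ in the residual. With $J=J(\delta)$, Taylor expansion gives
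$$F(x)-F(\delta)=J(I-J)^{-1}(x-F(x))+O(1/p).$$
By (15), each row of $J(I-J)^{-1}$ equals $\phi(\tilde\delta_0^2,\tilde\delta_1^2)/(1-\phi\operatorname{tr}D)+O(p^{-1/2})$. Hence
$$\operatorname{tr}\Sigma_i(Q_j^\circ-Q_j)=(-1)^j\zeta_j\operatorname{tr}\Delta Q_j+O(1),$$
which gives (12).

The log-determinant approximation in [1] is $\mathcal L(w^j,x)+O(1)$. It equals $L(w^j)+O(1)$, because $\mathcal L$ is stationary at $\delta$ and has second derivatives $O(p)$. The mean term changes by $O(M^2/\sqrt p)=O(1)$. ∎
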